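# When Does ADMM Find Critical Points on Chains of Nonsmooth Equality Constraints?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alternating Direction Method of Multipliers (ADMM) can be applied to a deep network by turning each layer into an equality constraint. For nonsmooth layers such as ReLU, existing guarantees relax these constraints or add an inner loop. We analyze the method with one sweep per iteration, a unit multiplier step on every constraint, and a proximal term on the parameter block whose weight outgrows the penalties. The data are definable, the layers are Lipschitz, and the parameters lie in a compact convex set.

First, for power-law penalties we give a necessary and sufficient condition for all limit points to be critical on all such problems, in the sense used for nonsmooth backpropagation. The states must be updated from the output to the input, the growth exponents must strictly decrease with depth, and the proximal weight must grow at most linearly.

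Second, for slowly varying, diverging penalties, the multipliers are bounded from every starting point and in every order if the penalty-weighted Lipschitz constants of the layers are asymptotically below $2-\sqrt3$. No larger constant works at all depths when subproblems are solved locally.

Finally, for continuously differentiable layers and a feasible start, descent updates in any order with one large, slowly growing penalty suffice. The criticality guarantees are asymptotic.

## 1 Introduction

ADMM is popular in large-scale learning and control because it replaces a coupled problem by small subproblems [4]. Its classic form solves the convex problem

$$\text{minimize } f(x)+g(z)\quad\text{subject to } Ax+Bz=c.\tag{1}$$

Each departure from (1) needs a new analysis. Chen et al. showed that three blocks can cause divergence [5]. Wang et al. treated nonconvex objectives [21], and Gao et al. treated multiaffine constraints [11]. Variants for smooth nonlinear constraints appear in [10, 16]. Recently, Lin et al. proved convergence with two nonsmooth blocks under prox-regularity and subtransversality [14]. The graph of ReLU, however, is not prox-regular.

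Wang and Zhao proposed neADMM for chains of nonlinear, possibly nonsmooth equality constraints [19]. They suggested sending the penalty to infinity, and they assumed that the multipliers then stay bounded.

Deep networks are the main example of such chains. Taylor et al. reported that using a multiplier for every layer is unstable, and kept one only at the output [17]. The method of [18] also replaces the hidden constraints by penalties. Zeng et al. proved convergence with all multipliers for smooth sigmoid-type activations and layer-dependent penalties [24], and Li and Yuan treated smooth dynamics [13]. For ReLU-type layers there are augmented Lagrangian methods with inner loops [15, 22]; see also [20]. To our knowledge, it has remained unknown whether, and when, the single-sweep method works for such layers.

We study this question for the chain

$$\begin{aligned}\text{minimize }\ &F_0(\theta)+\sum_{i=1}^nF_i(x_i)\\ \text{subject to }\ &f_i(\theta,x_{i-1})=x_i\quad(i=1,\dots,n),\qquad\theta\in\Theta,\end{aligned}\tag{2}$$

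where $x_0$ is fixed. If only $f_1$ depends on $\theta$, this is the chain of [19] with identity maps on the right-hand sides. We use Lipschitz definable layers, a compact convex $\Theta$, and a dominant proximal term in the $\theta$-update. The contributions are as follows.

- **An exact condition for finding critical points.** Among power-law schedules, the guarantee holds on all problems exactly for the backward order with strictly decreasing exponents of size at most one (Theorem 4). This covers ReLU networks of any depth. With a common penalty, the method can remain at the worst feasible parameter.
- **A sharp threshold for bounded multipliers.** For slowly varying, diverging penalties, we prove boundedness when the weighted layer gain is below $2-\sqrt3$ (Theorem 1). The constant is optimal for locally solved subproblems (Theorem 5).
- **A common penalty for smooth layers.** If the layers are $C^1$, the start is nearly feasible and the updates are descent steps, then one large, slowly growing penalty suffices in any order. The objective may be nonsmooth and nonconvex (Theorems 2 and 3).

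Section 2 contains the algorithm and its analysis. Section 3 gives two applications, and Section 4 concludes.

## 2 ADMM for Nonsmooth Equality Constraints

We first state the algorithm, bound its multipliers and identify its limit points. We then show that the conditions are needed. Throughout, $\partial$ denotes the Clarke subdifferential or Jacobian [6], and terms with index $n+1$ are zero.

### 2.1 Algorithm

**Assumption 1 (Problem class)** The set $\Theta$ is nonempty, compact and convex. Each layer has the form $f_i(\theta,x)=g_i(\theta,\sigma_i(x))$, where $g_i$ is $C^1$. The maps $\sigma_i$ and $F_i$ are locally Lipschitz. Moreover:

1. For $\theta\in\Theta$, all matrices in $\mathcal J_i(\theta,x)=\nabla_2g_i(\theta,\sigma_i(x))\,\partial\sigma_i(x)$ have norm at most $L_i$, where $L_i>0$.
2. For $i\ge1$, every $\zeta\in\partial F_i(x)$ satisfies $\|\zeta\|\le M(1+\|x\|)$.
3. All data are definable in one o-minimal structure [9].

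The last condition allows semialgebraic functions, exponentials, logarithms and their compositions.

Iteration $k$ uses the augmented Lagrangian

$$\mathcal L_k=F_0(\theta)+\sum_{i=1}^n\Big(F_i(x_i)+\langle y_i,f_i(\theta,x_{i-1})-x_i\rangle+\frac{\rho_i^k}{2}\|f_i(\theta,x_{i-1})-x_i\|^2\Big)$$

and has three steps.

1. Obtain $\theta^k$ by minimizing $\mathcal L_k+\frac{\rho_0^k}{2}\|\theta-\theta^{k-1}\|^2$ over $\Theta$.
2. Minimize $\mathcal L_k$ over each of $x_1,\dots,x_n$ once, in a fixed order, using the latest values of the other blocks.
3. Set $y_i^k=y_i^{k-1}+\rho_i^k\big(f_i(\theta^k,x_{i-1}^k)-x_i^k\big)$.

Apart from the choice of order, the only changes from neADMM are the proximal term and the freedom to give each constraint its own penalty.

We call constraint $i$ *forward* if $i=1$ or if $x_{i-1}$ is updated before $x_i$, and *backward* otherwise. Put

$$p_i^k=f_i(\theta^k,x_{i-1}^k),\qquad\tilde p_i^k=f_i(\theta^k,x_{i-1}^{k-1}),\qquad q_i^k=\rho_i^k/\rho_i^{k-1}.$$

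Constraint $i$ acts on the blocks $x_i$, $x_{i-1}$ and $\theta$ through effective multipliers $a_i^k$, $b_i^k$ and $c_i^k$, respectively. Omitting the index $i$, these are

$$\begin{aligned}\text{forward: }\ &a^k=y^k,&&b^k=y^{k-1}+\rho^k(p^k-x^{k-1}),\\ \text{backward: }\ &a^k=y^{k-1}+\rho^k(\tilde p^k-x^k),&&b^k=y^k,\\ \text{both: }\ &c^k=y^{k-1}+\rho^k(\tilde p^k-x^{k-1}).\end{aligned}\tag{3}$$

The stationarity conditions of the subproblems are

$$a_i^k=\zeta_i^k+(J_{i+1}^k)^Tb_{i+1}^k,\tag{4}$$

$$\theta^k=\Pi_\Theta\Big(\theta^{k-1}-\frac1{\rho_0^k}\Big(\zeta_0^k+\sum_i(G_i^k)^Tc_i^k\Big)\Big).\tag{5}$$

Here $\zeta_i^k\in\partial F_i(x_i^k)$, $\zeta_0^k\in\partial F_0(\theta^k)$, $J_{i+1}^k\in\mathcal J_{i+1}(\theta^k,x_i^k)$ and $G_i^k=\nabla_\theta f_i(\theta^k,x_{i-1}^{k-1})$. A *run* is any sequence satisfying (4), (5) and Step 3.

**Lemma 1 (Existence of runs)** All subproblems have global minimizers if, for each $i\ge1$, either $F_i$ is bounded below or $\rho_i^k>M$. Any choice of local minimizers gives a run.

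**Proof:** The set $\Theta$ is compact. Since $F_i(x)\ge F_i(0)-M\|x\|-M\|x\|^2/2$, the $x_i$-subproblem is coercive in either case. Clarke's sum and chain rules give (4) and (5) at local minimizers. □

Let $X(\theta)$ be the unique feasible state, so that $X_i(\theta)=f_i(\theta,X_{i-1}(\theta))$ with $X_0=x_0$. Write $X^k=X(\theta^k)$ and

$$\Phi(\theta)=F_0(\theta)+\sum_iF_i(X_i(\theta)).$$

Both $X$ and $\Phi$ are Lipschitz on $\Theta$.

**Definition 1 (Critical point)** Let $\mathcal D(\theta)$ be the convex hull of all vectors

$$v=\zeta_0+\sum_i\nabla_\theta f_i^T\lambda_i,\qquad\lambda_i=\zeta_i+J_{i+1}^T\lambda_{i+1},\tag{6}$$

where $\zeta_i\in\partial F_i$ and $J_i\in\mathcal J_i$, all evaluated at $(\theta,X(\theta))$. The point $\theta$ is *critical* if $0\in\mathcal D(\theta)+N_\Theta(\theta)$, where $N_\Theta$ is the normal cone.

This is the notion used by Bolte and Pauwels for nonsmooth backpropagation [3]. In general it is weaker than Clarke stationarity of $\Phi$. If the $\sigma_i$ are $C^1$, the vectors (6) already form a convex set, and criticality is the KKT condition of (2).

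**Assumption 2 (Penalties)** For $0\le i\le n$, we have $\rho_i^k\to\infty$ and $q_i^k\to1$. For $i\ge1$, we have $\rho_i^k/\rho_0^k\to0$. Finally, $\sum_k1/\rho_0^k=\infty$.

### 2.2 Boundedness of the Multipliers

The goal of this subsection is the estimate

$$\sup_k\Big(\|y^k\|+\sum_i\rho_i^k\|x_i^k-X_i^k\|\Big)<\infty.\tag{7}$$

State errors travel toward the output and multipliers travel toward the input. Each constraint also converts one into the other. We control this feedback by a small-gain argument in the spirit of [8].

**Lemma 2 (Small gain)** Let $s_i\in\{1,3\}$ and $\gamma_1>0$. Let $m_i,m_i'>0$ satisfy $m_im_i'=\gamma_1^2$ for $2\le i\le n$. For $z=(U_i,B_i)_{i=1}^n$, put $P_i=m_iU_{i-1}$ and $A_i=m_{i+1}'B_{i+1}$, with $P_1=A_n=0$. Define

$$Tz=\big(s_iP_i+2A_i,\ \ 2P_i+(3/s_i)A_i\big)_{i=1}^n.$$

Then $\|T\|\le(2+\sqrt3)\gamma_1$ in a weighted maximum norm.

**Proof:** Set $w_1=1$ and $w_i=s_im_iw_{i-1}/(\sqrt3\gamma_1)$. Let $\bar z$ have entries $U_i=w_i$ and $B_i=\sqrt3w_i/s_i$. For this vector, $P_i\le\gamma_1B_i$ and $A_i\le\gamma_1U_i$. Hence $T\bar z\le(2+\sqrt3)\gamma_1\bar z$. Since $T$ is nonnegative, the entries of $\bar z$ serve as weights. □

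**Theorem 1 (Bounded multipliers)** Let Assumptions 1 and 2 hold, and suppose that

$$\gamma:=\limsup_{k\to\infty}\max_{2\le i\le n}L_i\sqrt{\rho_i^k/\rho_{i-1}^k}<2-\sqrt3.$$

Then every run, in every update order, satisfies (7).

**Proof:** Fix $\gamma_1\in(\gamma,2-\sqrt3)$. Set $s_i=1$ for forward constraints and $s_i=3$ for backward ones. Eliminating $y$ from (3) and Step 3 gives, for a forward constraint,

$$\begin{aligned}x^k&=p^k+(a^{k-1}-a^k)/\rho^k,\\ b^k&=\rho^k(p^k-p^{k-1})+a^{k-1}+q^k(a^{k-1}-a^{k-2}),\end{aligned}\tag{8}$$

and for a backward constraint,

$$\begin{aligned}x^k&=\tilde p^k+(p^{k-1}-\tilde p^{k-1})/q^k+(a^{k-1}-a^k)/\rho^k,\\ b^k&=\rho^k(p^k-\tilde p^k)+a^k.\end{aligned}\tag{9}$$

When $q^k=1$, the numbers of $p$-terms and $a$-terms are exactly the coefficients of $T$.

We use these identities at two scales. Each time, $z$ consists of maxima over $1\le k\le K$, and we prove that for every small $\varepsilon>0$,

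$$z\le Tz+(C\varepsilon\|z\|+C_\varepsilon)\mathbf 1.\tag{10}$$

Here $C$ is independent of $\varepsilon$ and $K$, and $C_\varepsilon$ is independent of $K$. For small $\vareps$, Lemma 2 then bounds $z$ uniformly in $K$.

Finitely many iterations can be absorbed into $C_\varepsilon$. We may therefore assume that $L_i^2\rho_i^k/\rho_{i-1}^k\le\gamma_1^2$, and that $1/\rho_i^k$, $|q_i^k-1|$ and $\rho_i^k/\rho_0^k$ are at most $\varepsilon$. Put $U_0=0$.

*Step 1: the states are bounded.* Let $U_i=\max_k\|x_i^k\|$ and $B_i=\max_k\|b_i^k\|/\rho_i^k$. Compactness of $\Theta$ and (4) give

$$\|p_i^k\|,\ \|\tilde p_i^k\|\le L_iU_{i-1}+C,\qquad\frac{\|a_i^k\|}{\rho_i^k}\le\frac{\gamma_1^2}{L_{i+1}}B_{i+1}+M\varepsilon(1+U_i).$$

Substituting into (8) and (9) proves (10) with $m_i=L_i$ and $m_i'=\gamma_1^2/L_i$. Thus $x^k$ is bounded, and so are $\zeta_i^k$ and $G_i^k$.

*Step 2: the parameters move slowly.* By (3),

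$$c^k=y^{k-1}+q^k(y^{k-1}-y^{k-2})+\rho^k(\tilde p^k-p^{k-1}).\tag{11}$$

Boundedness of the states gives $\|\tilde p^k-p^{k-1}\|\le C\|\theta^k-\theta^{k-1}\|$. Insert this into (5), use nonexpansiveness of the projection, and absorb the last term using $\rho_i^k/\rho_0^k\to0$. For large $k$ we obtain

$$\rho_0^k\|\theta^k-\theta^{k-1}\|\le C(1+\|y^{k-1}\|+\|y^{k-2}\|).\tag{12}$$

*Step 3: the multipliers are bounded.* Now let $U_i=\max_k\rho_i^k\|x_i^k-X_i^k\|$ and $B_i=\max_k\|b_i^k\|$. By (4),

$$\|a_i^k\|\le L_{i+1}B_{i+1}+C.$$

Each $y_i^k$ equals $a_i^k$ or $b_i^k$. Hence (12) yields $\rho_i^k\|\theta^k-\theta^{k-1}\|\le C\varepsilon(1+\|z\|)$.

Since $\|p_i^k-X_i^k\|\le L_i\|x_{i-1}^k-X_{i-1}^k\|$, it follows that each $p\in\{p_i^k,\tilde p_i^k,p_i^{k-1},\tilde p_i^{k-1}\}$ satisfies

$$\rho_i^k\|p-X_i^k\|\le\frac{\gamma_1^2}{L_i}U_{i-1}+C\varepsilon(1+\|z\|).$$

Identities (8) and (9) remain true after subtracting $X_i^k$ from $x_i^k$ and from all the $p$-terms. They give (10) with $m_i=\gamma_1^2/L_i$ and $m_i'=L_i$. This proves (7). □

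For smooth layers, a nearly feasible start can replace the gain condition. The argument begins with the standard ADMM energy identity [4], in the chain form suggested by [19].

**Lemma 3 (Linear chains)** Let $f_1=0$, $f_i(x)=J_ix$ for $i\ge2$, $F_i=0$ and $\rho_i^k=1$. For any order, Steps 2 and 3 define a linear map $H$ of $(x,y)$. It depends continuously on the $J_i$ and has spectral radius less than one.

**Proof:** Each block solves a linear system with matrix $I+J_{i+1}^TJ_{i+1}$. This gives linearity and continuity.

For a forward constraint put $v^k=x^k$ and $e^k=p^k-x^{k-1}$. For a backward constraint put $v^k=p^k$ and $e^k=x^k-p^{k-1}$. In both cases, expanding (3) gives

$$\|y^k\|^2+\|v^k\|^2=\|y^{k-1}\|^2+\|v^{k-1}\|^2-\|e^k\|^2+2\big(\langle b^k,p^k\rangle-\langle a^k,x^k\rangle\big).$$

The last terms cancel when summed over the constraints, because $\langle a_i,x_i\rangle=\langle b_{i+1},p_{i+1}\rangle$ and $p_1=0$. Therefore $e_i^k\to0$.

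Induction on $i$ now gives $x_i^k\to0$. By (3), both $a_i^k-y_i^k$ and $b_i^k-y_i^k$ tend to zero. Downward induction in (4) gives $y_i^k\to0$. Thus $H^k\to0$. □

**Theorem 2 (A common penalty for smooth layers)** Let Assumption 1 hold with all $\sigma_i$ of class $C^1$, and let $\rho_1^k=\dots=\rho_n^k=\rho^k$. For every $R>0$ there is $\varepsilon>0$ such that a run satisfies (7) whenever:

1. $\|y^0\|+\rho^0\|x^0-X^0\|\le R$;
2. no $x_i$-update increases $\mathcal L_k$;
3. $1/\rho^k$, $|q^k-1|$ and $\rho^k/\rho_0^k$ are at most $\varepsilon$ for all $k$.

**Proof:** Let $H(\theta)$ be the map of Lemma 3 for the Jacobians $J_i(\theta)$ along $X(\theta)$. The solution $S(\theta)$ of $S=I+H^TSH$ is continuous on $\Theta$. Put $\|z\|_\theta^2=z^TS(\theta)z$. By compactness, there are $C_1\ge1$ and $c\in(0,1/2)$ such that

$$\|z\|\le\|z\|_\theta\le C_1\|z\|,\qquad\|H(\theta)z\|_\theta\le(1-2c)\|z\|_\theta.$$

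Let $z^k=(\rho^k(x^k-X^k),y^k)$, and suppose that $\|z^{k-1}\|_{\theta^{k-1}}\le R'$. Below, $O(1)$ and $o(1)$ refer to $\varepsilon\to0$ with $R'$ fixed, uniformly in $k$.

Equations (3) and (5) give

$$\rho_0^k\|\theta^k-\theta^{k-1}\|\le O(1)+C\rho^k\|\theta^k-\theta^{k-1}\|.$$

Hence $\rho^k\|\theta^k-\theta^{k-1}\|=o(1)$.

Up to a constant, the $x_i$-subproblem is $F_i+(\|a_i\|^2+\|b_{i+1}\|^2)/(2\rho^k)$, with $a_i$ and $b_{i+1}$ viewed as functions of $x_i$. By induction along the sweep, both are $O(1)$ before the update. The descent condition and the growth bound on $\partial F_i$ show that the displacement $d$ satisfies

$$\big(\rho^k\|d\|-O(1)\big)_+^2\le O(1)+C\rho^k(\|d\|+\|d\|^2).$$

Therefore $\rho^k\|d\|=O(1)$, which continues the induction.

All states in the sweep thus lie within $O(1)/\rho^k$ of $X^k$. In this neighborhood the Jacobians equal $J_i(\theta^k)+o(1)$, and

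$$\rho^k\big(f_i(\theta^k,x)-X_i^k\big)=J_i(\theta^k)\,\rho^k(x-X_{i-1}^k)+o(1).$$

Also, for small $\varepsilon$, the $\zeta_i^k$ are bounded independently of $R'$. The rescaled equations are therefore those of Lemma 3 with bounded additive errors, so

$$\|z^k-H(\theta^k)z^{k-1}\|\le C_0$$

with $C_0$ independent of $R'$.

Choose $R'=C_1\max\{R,C_0/c\}$. Then choose $\varepsilon$ small enough for the preceding estimates and for $\|\cdot\|_{\theta^k}\le(1+c)\|\cdot\|_{\theta^{k-1}}$. We obtain $\|z^k\|_{\theta^k}\le(1-c)R'+C_1C_0\le R'$. Induction on $k$ completes the proof. □

### 2.3 Convergence Analysis

Bounded multipliers can oscillate forever, so we must show that their oscillations exert no net force on $\theta$. After that, we follow the differential inclusion method of [2, 3, 7].

We use the following chain rule [7, Theorem 5.8]. If $h$ is definable and locally Lipschitz and $u$ is an absolutely continuous curve, then for almost every $t$ we have $(h\circ u)'(t)=\langle\zeta,\dot u(t)\rangle$ for all $\zeta\in\partial h(u(t))$. The next lemma is a constrained version of results in [3].

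**Lemma 4 (Chain rule and critical values)** Let $\varphi$ be an absolutely continuous curve in $\Theta$. For almost every $t$, we have $(\Phi\circ\varphi)'=\langle v,\dot\varphi\rangle$ for all $v\in\mathcal D(\varphi)+N_\Theta(\varphi)$. Moreover, $\Phi$ takes finitely many values on the critical set.

**Proof:** Apply the chain rule to each $F_i$ and to each component of $\sigma_i$. Almost everywhere, $\dot X_i=\nabla_\theta f_i\,\dot\varphi+J_i\dot X_{i-1}$ for all $J_i\in\mathcal J_i$. For any choices in (6),

$$\sum_{i\ge1}\langle\zeta_i,\dot X_i\rangle=\sum_i\langle\lambda_i,\dot X_i-J_i\dot X_{i-1}\rangle=\sum_i\langle\nabla_\theta f_i^T\lambda_i,\dot\varphi\rangle.$$

This proves the formula on $\mathcal D$. If $\nu\in N_\Theta(\varphi(t))$, then $\langle\nu,\varphi(\cdot)\rangle$ is maximal at $t$, so $\langle\nu,\dot\varphi(t)\rangle=0$.

The critical set is definable, so it is a finite union of connected $C^1$ manifolds [9]. Taking $v=0$ shows that $\Phi$ is constant on each of them. □

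**Theorem 3 (Convergence properties)** Let Assumptions 1 and 2 hold, and suppose that one of the following is true.

(a) All $\sigma_i$ are $C^1$, and the run satisfies (7).

(b) The update order is $x_n,\dots,x_1$, and $\rho_i^k/\rho_{i-1}^k\to0$ for all $i\ge2$.

Then the multipliers are bounded, the residual of constraint $i$ is $O(1/\rho_i^k)$, the objective values converge, and every limit point of $\theta^k$ is critical.

**Proof:** In case (b), Theorem 1 applies with $\gamma=0$. So (7) holds in both cases, and the multiplier update gives the residual bound. The states are bounded, so (12) holds and

$$\|\theta^k-\theta^{k-1}\|=O(\eta_k),\qquad\eta_k:=1/\rho_0^k.$$

*Step 1: averaging.* Call a sequence *negligible* if it equals $w^k-w^{k-1}+o(1)$ for some bounded $w^k$. Write $\approx$ for equality up to a negligible sequence. Multiplication by bounded matrices whose successive differences tend to zero preserves negligibility.

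For each constraint, the sequences $\delta^k=\rho^k(x^k-X^k)$ and $\pi^k=\rho^k(p^k-X^k)=\delta^k+y^k-y^{k-1}$ are bounded. Since $q^k\to1$ and $\rho^k\eta_k\to0$,

$$\rho^k(x^k-x^{k-1})=\delta^k-\delta^{k-1}+o(1),\qquad\rho^k(p^k-\tilde p^k)=\pi^k-\pi^{k-1}+o(1).$$

By (3), each of $a^k$, $b^k$, $c^k$ differs from $y^k$ by a linear combination of these two sequences. Hence $a_i\approx b_i\approx c_i\approx y_i$.

Define $\lambda_i^k=\zeta_i^k+(J_{i+1}^k)^T\lambda_{i+1}^k$, using the choices in (4). We claim that $a_i\approx\lambda_i$.

In case (a), $J_i^k-J_i^{k-1}\to0$, and the claim follows by downward induction. In case (b), for $i\ge2$,

$$\|b_i^k-a_i^k\|\le L_i\rho_i^k\|x_{i-1}^k-x_{i-1}^{k-1}\|=O(\rho_i^k/\rho_{i-1}^k)\to0.$$

Downward induction then gives the stronger conclusion $a_i^k-\lambda_i^k\to0$.

Put $v^k=\zeta_0^k+\sum_i(G_i^k)^T\lambda_i^k$. Since $G_i^k-G_i^{k-1}\to0$, equation (5) becomes

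$$\theta^k-\theta^{k-1}=-\eta_k(v^k+\nu^k+\xi^k),\qquad\nu^k\in N_\Theta(\theta^k),\qquad\xi\approx0.\tag{13}$$

All three sequences on the right are bounded. Clarke derivatives have closed graphs and $x^k-X^k\to0$, so the distance from $(\theta^k,v^k)$ to the graph of $\mathcal D$ tends to zero.

Write $\xi^k=w^k-w^{k-1}+o(1)$. Summation by parts gives

$$\Big\|\sum_{j=k}^l\eta_j\xi^j\Big\|\le C\Big(\eta_k+\eta_l+\sum_{j=k}^{l-1}|\eta_{j+1}-\eta_j|\Big)+o(1)\sum_{j=k}^l\eta_j.$$

Because $|\eta_{j+1}-\eta_j|=o(\eta_j)$, this tends to zero uniformly over windows in which $\sum_{j=k}^l\eta_j$ is bounded.

*Step 2: limit curves.* Interpolate $\theta^k$ linearly at the times $\sum_{j\le k}\eta_j$. This gives a Lipschitz curve $\theta(t)$ on $[0,\infty)$.

For any $t_j\to\infty$, a subsequence of $\theta(t_j+\cdot)$ converges locally uniformly to a curve $\varphi$. Along a further subsequence, the step functions of $v^k$ and $\nu^k$ converge weakly on bounded intervals. The map $\mathcal D$ and bounded truncations of $N_\Theta$ are upper semicontinuous with compact convex values, so the inclusions pass to weak limits [1, Section 1.4]. Therefore

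$$-\dot\varphi\in\mathcal D(\varphi)+N_\Theta(\varphi)\quad\text{almost everywhere}.$$

Lemma 4 gives $(\Phi\circ\varphi)'=-\|\dot\varphi\|^2$. In particular, if $\varphi(0)$ is not critical, then $\Phi(\varphi(t))<\Phi(\varphi(0))$ for all $t>0$.

*Step 3: conclusion.* Suppose that $\Phi(\theta(t))$ does not converge. Choose $\ell<\ell'$ strictly between its lower and upper limits, with $\ell$ not a critical value. There are arbitrarily late intervals on which $\Phi(\theta(t))$ starts at $\ell$, stays at least $\ell$, and ends at $\ell'$. Their lengths are bounded below by Lipschitz continuity. A limit curve taken at their left endpoints contradicts Step 2.

Thus $\Phi(\theta^k)$ converges, and by (7) so does the objective of (2). Consequently $\Phi$ is constant along every limit curve. By Step 2, every limit point is critical. □

### 2.4 An Exact Condition on the Order and the Penalties

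Condition (b) is much more restrictive than what smooth layers require. Our main theorem shows that, among power laws, each part of it is necessary.

**Theorem 4 (Characterization)** Fix $n\ge2$ and an update order. For $0\le i\le n$ let

$$\rho_i^k=\beta_i(k+k_0)^{\alpha_i},$$

where $\alpha_i,\beta_i>0$, $k_0\ge100$ and $\alpha_0>\max_{i\ge1}\alpha_i$. The following are equivalent.

(i) On every problem satisfying Assumption 1, all limit points of $\theta^k$ in every run are critical.

(ii) The order is $x_n,\dots,x_1$, and $1\ge\alpha_0>\alpha_1>\dots>\alpha_n$.

If (ii) fails, there is a counterexample in which every subproblem is solved globally. It can be taken piecewise linear when $\alpha_1\ge\dots\ge\alpha_n$. When $\alpha_0\le1$, its parameters stay at the unique maximizer of $\Phi$.

**Proof:** Theorem 3(b) shows that (ii) implies (i). Suppose that (ii) fails. In the examples below, all unspecified layers, objective terms, states and multipliers are zero.

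If $\alpha_0>1$, take $\Theta=[0,1]$, $\theta^0=1$ and $F_0=\varepsilon\theta$, where $0<\varepsilon\sum_k1/\rho_0^k<1$. Then $\theta^k$ converges to a noncritical interior point.

From now on $\alpha_0\le1$, so $1\le q_i^k\le1.01$. In each remaining case we build a subsystem that alternates between two phases while $\theta=0$. We attach two copies of it to the same $\theta$, in opposite phases.

*Case A: $\alpha_j\ge\alpha_{j-1}$ for some $j\ge2$.* Let $\Theta=[0,1]$ and $\mu=(1+\alpha_j/\alpha_{j-1})/2\ge1$. Put $\psi(s)=\min\{s_+,3/\rho_{j-1}^0\}^\mu$. One copy has $x_{j-1}=(u,v)$ and

$$f_{j-1}=(0,\theta),\qquad F_{j-1}=-|u|,\qquad f_j=\ell\,\psi(u+v).$$

Write $\rho=\rho_{j-1}^k$. The number $\kappa=\ell^2\rho_j^k\rho^{1-2\mu}$ does not depend on $k$. Choose $\ell>0$ so that $\kappa<9^{-\mu}/100$, and start from $\theta^0=0$, $x^0=0$ and $y_j^0=0$.

Since $F_j=0$, we have $a_j^k=0$. For either orientation of constraint $j$, this gives $b_j^k=\rho_j^k(p_j^k-\tilde p_j^k)$. While $\theta^k=0$, the scaled block $(U,V)=\rho(u,v)$ therefore minimizes

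$$-|U|+\tfrac12\|(U,V)-y\|^2+\tfrac\kappa2\big(\Psi(U+V)-w\big)^2.\tag{14}$$

Here $y=y_{j-1}^{k-1}$, $w=\rho^\mu\psi(u^{k-1}+v^{k-1})$, and $\Psi(S)=\rho^\mu\psi(S/\rho)$, which equals $S_+^\mu$ for $S\le3$. The new multiplier is $y'=y-(U,V)$.

Suppose that $\|y-(\pm1,0)\|\le0.1$ and $0\le w\le3^\mu$. The sum of the first two terms of (14) is minimized at $y+(\pm1,0)$. Outside the ball of radius $0.1$ around that point, it exceeds its minimum by at least $0.005$. The third term is nonnegative, and at that point it is at most $\kappa9^\mu/2<0.005$. Hence every global minimizer lies in this ball, where (14) is smooth. The next value of $w$ again lies in $[0,3^\mu]$. Stationarity gives two transitions.

- If $y$ is within $0.1$ of $(-1,0)$, then $U+V<0$. Thus $(U,V)=y-(1,0)$ and $y'=(1,0)$, and the next $w$ is zero.
- If $y=(1,0)$ and $w=0$, then $(U,V)=(2-t,-t)$ and $y'=(-1+t,t)$. Here $t\in(0,1)$ is the unique root of $t=\kappa\mu(2-2t)^{2\mu-1}$. The ball estimate gives $\sqrt2\,t\le0.1$.

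Start the two copies with multipliers $(1,0)$ and $(-1+t,t)$. At every iteration, their second multiplier coordinates sum to $t$ and their $v$-coordinates sum to zero.

Set $F_0=-t\theta/2$. The $\theta$-subproblem is then convex with derivative $t/2>0$ at zero, so $\theta^k=0$ by induction. However, $\Phi(\theta)=-t\theta/2$ and $\mathcal D(0)=\{-t/2\}$. Thus zero is the unique maximizer and is not critical.

*Case B: the exponents strictly decrease, but some constraint $j\ge2$ is forward.* Let $\Theta=[-1,0]$, $\theta^0=0$ and $F_0=\theta/2$. One copy has scalar states $x_{j-1}=u$ and $x_j=z$, with

$$f_{j-1}=\theta,\qquad f_j=\ell u_+,\qquad F_j=(2z-|z|)/\ell.$$

Choose $\ell>0$ so that $\kappa_k=\ell^2\rho_j^k/\rho_{j-1}^k\le0.01$ for all $k$. Use the scaled state

$$(U,y,Z,Y)=(\rho_{j-1}u,\ y_{j-1},\ \ell\rho_jz,\ \ell y_j).$$

While $\theta^k=0$, the new value $U'$ minimizes

$$\tfrac12(U'-y)^2+(Y-q_j^kZ)U'_++\tfrac{\kappa_k}2(U'_+)^2,$$

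and $y'=y-U'$. Next, put $s=Y+\kappa_kU'_+$. Then $Z'$ minimizes $2Z'-|Z'|+\frac12(Z'-s)^2$, and $Y'=s-Z'$. Hence

$$(Z',Y')=(s-1,1)\ \text{ if }s>2,\qquad(Z',Y')=(s-3,3)\ \text{ if }s<2.$$

Consider two types of state, each with a parameter $h\in[0.99,1.02]$.

- Type I is $(-h,0,2,1)$. Here $U'=(2q_j^k-1)/(1+\kappa_k)\in[0.99,1.02]$ and $s<2$, so the next state has type II.
- Type II is $(h,-h,Z,3)$ with $Z<0$. Here $U'=-h$ and $s=3$, so the next state has type I.

Start one copy in each type. If their current parameters are $h_{\rm I}$ and $h_{\rm II}$, the convex $\theta$-subproblem has derivative at zero equal to

$$\tfrac12-h_{\rm II}-q_{j-1}^k(h_{\rm II}-h_{\rm I})\le0.5-0.99+1.01\cdot0.03<0.$$

Thus $\theta^k=0$ for all $k$. On the other hand, $\Phi(\theta)=\theta/2$ on $\Theta$, $\mathcal D(0)\subset[1/2,\infty)$ and $N_\Theta(0)=[0,\infty)$. Again zero is the unique maximizer and is not critical. □

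**Remark 1 (Convex layers and a linear objective)** Under a common penalty, the concave objective term in Case A is unnecessary. There $\mu=1$, and we may take $\psi(s)=s_+$. Remove $F_{j-1}$ and give $f_j$ a second output $\ell|u|$. Give the corresponding state a linear cost with slope $-1/\ell$ and the initial multiplier $-1/\ell$.

This adds $\frac\kappa2(|U|-w')^2$ to (14), with $w'\in[0,3]$. For small $\kappa$, the minimizers stay in the same balls, and the first coordinate of $y'$ is $\mp1+O(\kappa)$. Its second coordinate is zero in the negative phase and $\kappa(U+V)=2\kappa+O(\kappa^2)$ in the positive phase.

Start the copies at $(1,0)$ and $(-1,2\kappa)$, and take $F_0=-\kappa\theta$. By (11), the $\theta$-derivative at zero is always $\kappa+O(\kappa^2)>0$. The proximal weight plays no role. Hence a diverging penalty and bounded multipliers do not ensure optimality, even for the convex layers and the update order of [19].

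### 2.5 Sharpness of the Gain Threshold

**Theorem 5 (The constant $2-\sqrt3$ is optimal)** For every $L>2-\sqrt3$ there is a depth $n$ with the following property. For every update order, there are a scalar chain with $L$-Lipschitz layers and zero objective, and a number $\delta>0$, such that every common penalty with $\rho^k\to\infty$ and $\sup_k|q^k-1|\le\delta$ admits a run in which:

1. every state update is a strict local minimizer;
2. the residual stays bounded away from zero;
3. $\|y^k\|\to\infty$.

The layers can be chosen piecewise linear, or $C^1$ and piecewise quadratic.

**Proof:** Take $\Theta=\{0\}$ and $f_1=0$. We first find a fixed vector of the map in Lemma 2, and then realize it as an orbit of period two.

Define $r(\omega)=\sqrt3\cos\omega+\sqrt{3\cos^2\omega+1}$. The function $r(\omega)\sin n\omega-\sqrt3\sin(n-1)\omega$ is positive for small $\omega>0$ and negative at $\pi/n$. Let $\omega\in(0,\pi/n)$ be a zero, and put $r=r(\omega)$. Since $r\to2+\sqrt3$ as $n\to\infty$, we can fix $n$ with $\ell:=1/r<L$.

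Let $S_i=\sin i\omega$ and $V_i=(rS_i-\sqrt3S_{i-1})/2$. Then $V_n=0$. The equation $r^2-2\sqrt3\,r\cos\omega=1$ gives

$$rV_i=2S_i+\sqrt3V_{i+1}\qquad(1\le i<n).$$

In particular, $V_i>0$ for $1\le i<n$.

With $s_i$ as in Theorem 1, set $w_1=1$ and $w_i=s_iw_{i-1}/\sqrt3$. Put $U_i=w_iS_i$ and $B_{i+1}=w_iV_i$. Then put $P_i=\ell U_{i-1}$ and $A_i=\ell B_{i+1}$, with $U_0=0$. The preceding relations become

$$U_i=s_iP_i+2A_i\quad(i\ge1),\qquad B_i=2P_i+(3/s_i)A_i\quad(i\ge2).$$

Define $\hat p_i=P_i$ and $\hat b_i=2P_i+(3/s_i)A_i$, and let

$$(\hat x_i,\hat a_i,\hat y_i)=\begin{cases}(U_i,-A_i,-A_i)&\text{if constraint $i$ is forward},\\(-U_i,A_i,B_i)&\text{if it is backward}.\end{cases}$$

Direct substitution shows that these values, multiplied by $(-1)^k$, satisfy (3) and the multiplier update with $\rho=1$ and $\tilde p^k=-p^k$.

For $i\ge2$, choose an odd function $f_i$ with $f_i(\hat x_{i-1})=\hat p_i$ that is affine near $\hat x_{i-1}$, with slope $J_i=\hat a_{i-1}/\hat b_i=\pm\ell$. Since $|\hat p_i|=\ell|\hat x_{i-1}|$ and $\ell<L$, a sufficiently short affine piece can be joined to the origin with slope below $L$ in absolute value. Extend it affinely outward, and round the corners if a $C^1$ layer is desired.

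Equation (4) now holds. Each subproblem is a strictly convex quadratic near the chosen point, so we have an orbit of strict local minimizers.

Finally, let the penalty vary, and put $z^k=(x^k,y^k/\rho^k)$ and $\hat z=(\hat x,\hat y)$. An iteration divides the second component by $q^k$ and then performs a unit-penalty iteration. Near the orbit, choose the local minimizers on the same affine pieces. Then

$$z^k-(-1)^k\hat z=H\big(z^{k-1}-(-1)^{k-1}\hat z\big)+O(\delta),$$

where $H$ is the map of Lemma 3 for the slopes $J_i$. It is a contraction in some norm. For small $\delta$, the run from $z^0=\hat z$ therefore stays in any prescribed neighborhood of the orbit. Since $\hat x_1\ne0$ and $\hat y_1\ne0$, the conclusions follow. □

The examples of Theorem 5 have a Lagrangian saddle point, namely zero. We do not determine the best constant for runs that use only global minimizers, and it may be larger.

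### 2.6 Relationship to Classic Algorithms

Recursion (6) is backpropagation in its Lagrangian form [12]. In case (b), the proof of Theorem 3 shows that $y_i^k-\lambda_i^k\to0$. The multipliers thus asymptotically follow this recursion, with subgradients selected by the subproblems.

It is known that a strong separation of scales between layers can turn other energy-based training rules into backpropagation [23]. Theorem 4 supplies a converse for ADMM. Within its class of schedules, every version that is reliable on all nonsmooth chains has this behavior.

## 3 Applications

### 3.1 Deep ReLU Networks

Let $A_0$ be a data matrix, and let the weights and biases $\theta=(W_l,d_l)_{l=1}^N$ lie in a box. Consider

$$\begin{aligned}\text{minimize }\ &\operatorname{loss}(Z_N)\\ \text{subject to }\ &W_lA_{l-1}+d_l\mathbf 1^T=Z_l\quad(l\le N),\qquad\max(Z_l,0)=A_l\quad(l<N).\end{aligned}$$

For the squared, hinge or cross-entropy loss, Assumption 1 holds with $n=2N-1$. The subproblems are simple:

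- The $\theta$-update splits into box-constrained ridge regressions.
- Each $A_l$-update is a linear least-squares problem.
- Each hidden $Z_l$-update splits into scalar problems with two quadratic pieces.
- The $Z_N$-update is a proximal step for the loss.

Use the backward order and $\rho_i^k=(k+100)^{1-i/(n+1)}$ for $0\le i\le n$. By Theorem 3(b), from every starting point the multipliers are bounded, the residuals vanish, the training loss converges, and all limit points of the weights are critical. The schedule requires no knowledge of the data or of any Lipschitz constant.

### 3.2 Nonlinear Optimal Control

Let $x_i=f_i(\theta_i,x_{i-1})$ describe $C^1$ dynamics with bounded controls and possibly nonsmooth, nonconvex stage costs, subject to Assumption 1. Start from a simulated trajectory with zero multipliers, and solve the subproblems globally.

Take the common penalty $\rho^k=\sqrt{k+k_0}$ and the proximal weight $\rho_0^k=k+k_0$. For sufficiently large $k_0$, Theorems 2 and 3(a) show that all limit points are KKT points, in any update order. In particular, all odd time steps can be updated in parallel, followed by all even ones.

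## 4 Conclusions

We studied single-sweep ADMM with a dominant proximal weight on definable Lipschitz chains with compact convex parameter sets. For power-law penalties, we determined exactly which orders and exponents guarantee critical limit points. The result gives a convergence theorem for deep ReLU networks without relaxing their constraints. We also found the sharp gain threshold $2-\sqrt3$ for bounded multipliers under local subproblem solutions, and showed that smooth layers admit a common penalty from a nearly feasible start. The results concern limit points and objective values. They do not assert convergence of the whole parameter sequence, a rate for stationarity, or global optimality.
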